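# A Short Proof, and the Exact Range, of the SESAME Efficiency Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

SESAME is a two-step estimator of a convexly structured scatter matrix from complex elliptical data. Mériaux, Ren, El Korso, Breloy and Forster state that it asymptotically attains the Misspecified Cramér-Rao Bound, and give two closed forms for this bound. We give a short proof, under the usual regularity conditions and for a structure that contains the limit of the unstructured first step. One choice of coordinates makes every matrix in the statement diagonal, which leaves two scalar identities to check. The only estimation result we borrow is the classical limit law of the unstructured M-estimator. The proof applies whenever the scaling direction is tangent to the structure, which is automatic for cones and whenever the mismatch changes the scale. It also covers two degenerate cases. In all remaining cases, we show that the efficiency claim and the two closed forms cannot hold together.

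*Keywords:* Structured scatter matrix, Complex Elliptically Symmetric distributions, Misspecified Cramér-Rao Bound, covariance matching.

## 1. Introduction

Sensor data are often heavy-tailed, and the geometry of the sensors often imposes a structure, such as the Toeplitz one, on their scatter matrix. Complex Elliptically Symmetric (CES) distributions [1] account for the first feature, and covariance matching [2] exploits the second. When the *assumed* CES model differs from the *true* one, the usual benchmark is the sandwich covariance of [3], known as the Misspecified Cramér-Rao Bound (MCRB) [4, 5].

Mériaux et al. [6] introduced the StructurEd ScAtter Matrix Estimator (SESAME), which fits the structure to an unstructured M-estimate by weighted least squares. Their main result [6, Theorem 3] is that SESAME asymptotically attains the MCRB. Their proof first establishes consistency, then expands the criterion and computes the covariance of its complex gradient. It imports the MCRB from [5], develops both covariance matrices by the Sherman-Morrison formula, and matches the coefficients through a projection identity from [7]. Kronecker structures were treated later in [8].

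Several ideas that we use are classical. Weighted and ordinary least squares agree when the regressors span an invariant subspace of the weight [9, 10]. Elliptical models split into a scale part and a shape part [11, 12]. The role of scale invariance in fitting structures to the sample covariance of elliptical data was identified by Shapiro and Browne [13]. The closest recent work is that of Lopuhaä [14], who obtains the real analogue of the first closed form in [6] for linearly structured M- and S-estimators, by writing them as projections of a radial random matrix.

In this paper, we prove the theorem of [6] by choosing an orthonormal basis of the whitened structure in which at most one element has a nonzero trace. The limiting normal equations of SESAME, the expected Hessian and the score covariance are then all diagonal. Consistency and asymptotic Gaussianity follow together from Slutsky's lemma, and the MCRB is read off a one-line expansion. The argument needs no vectorization, complex gradient, matrix inversion lemma or earlier result on structured estimation.

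The published statement needs one correction. Its proof distinguishes two cases and treats them as exhaustive. They are exhaustive for cones and whenever the mismatch changes the scale, but not in general. Under the standing assumptions of Section 2, we prove the statement in these two cases and in a third one, and we show that it fails otherwise.

Section 2 fixes the model and the assumptions. Section 3 contains the proof. Section 4, on which the proof does not depend, treats the remaining structures, and Section 5 concludes.

Throughout, $\mathbf{I}$ is the $m\times m$ identity matrix, $|\cdot|$ and $\mathrm{Tr}$ denote the determinant and the trace, and $\xrightarrow{d}$ and $\xrightarrow{\mathcal P}$ denote convergence in distribution and in probability. Hermitian matrices form a real Euclidean space with inner product $\mathrm{Tr}(\mathbf{XY})$. Expectations involving the data are taken under the *true* distribution.

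## 2. Background and Problem Setup

### 2.1. CES distribution

The observations $\mathbf{y}_1,\ldots,\mathbf{y}_N\in\mathbb{C}^m$ are i.i.d. copies of $\mathbf{y}=\sqrt{Q}\,\mathbf{R}_{\mathrm e}^{1/2}\mathbf{u}$. Here $\mathbf{R}_{\mathrm e}$ is positive definite, $Q>0$ has a density proportional to $s^{m-1}g(s)$, and $\mathbf{u}$ is uniform on the complex unit sphere and independent of $Q$. For Hermitian $\mathbf{X}$,

$$
\mathbb{E}[\mathbf{u}^H\mathbf{X}\mathbf{u}]=\frac{\mathrm{Tr}\,\mathbf{X}}{m},\qquad
\mathbb{E}[(\mathbf{u}^H\mathbf{X}\mathbf{u})^2]=\frac{\mathrm{Tr}(\mathbf{X}^2)+(\mathrm{Tr}\,\mathbf{X})^2}{m(m+1)}. \tag{1}
$$

Indeed, $\mathbf{X}$ may be taken diagonal, and $(|u_i|^2)_i$ is uniform on the simplex, so that $\mathbb{E}[|u_i|^2|u_j|^2]=(1+\delta_{ij})/(m(m+1))$.

The *assumed* density is proportional to $|\mathbf{R}|^{-1}g_{\mathrm{mod}}(\mathbf{y}^H\mathbf{R}^{-1}\mathbf{y})$, where $g_{\mathrm{mod}}$ may differ from $g$. We write $Q_{\mathrm{mod}}$ for a variable with density proportional to $s^{m-1}g_{\mathrm{mod}}(s)$.

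### 2.2. M-estimators

Let $u_{\mathrm{mod}}=-g'_{\mathrm{mod}}/g_{\mathrm{mod}}$ and $\psi(s)=s\,u_{\mathrm{mod}}(s)$. The unstructured M-estimator solves

$$
\widehat{\mathbf{R}}_m=\frac1N\sum_{n=1}^N u_{\mathrm{mod}}\big(\mathbf{y}_n^H\widehat{\mathbf{R}}_m^{-1}\mathbf{y}_n\big)\,\mathbf{y}_n\mathbf{y}_n^H .
$$

Let $\sigma>0$ solve $\mathbb{E}[\psi(\sigma Q)]=m$. Put $q=\sigma Q$, $\mathbf{R}_0=\sigma^{-1}\mathbf{R}_{\mathrm e}$ and

$$
a_1=\frac{\mathbb{E}[\psi^2(q)]}{m(m+1)},\qquad a_2=\frac{\mathbb{E}[q\psi'(q)]}{m},\qquad
\kappa_1=\frac{\mathbb{E}[\psi^2(Q_{\mathrm{mod}})]}{m(m+1)},\qquad \kappa_2=\kappa_1-1. \tag{2}
$$

The classical limit theorem [1, 11, 15, 16] states that $\sqrt N(\widehat{\mathbf{R}}_m-\mathbf{R}_0)\xrightarrow{d}\mathbf{Z}$, where $\mathbf{Z}$ is a centered Gaussian Hermitian matrix such that

$$
\mathbb{E}[\mathrm{Tr}(\mathbf{XZ})\,\mathrm{Tr}(\mathbf{YZ})]=\sigma_1\mathrm{Tr}(\mathbf{X}\mathbf{R}_0\mathbf{Y}\mathbf{R}_0)+\sigma_2\mathrm{Tr}(\mathbf{X}\mathbf{R}_0)\,\mathrm{Tr}(\mathbf{Y}\mathbf{R}_0) \tag{3}
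$$

for Hermitian $\mathbf{X},\mathbf{Y}$, with

$$
\sigma_1=\frac{a_1(m+1)^2}{(a_2+m)^2},\qquad \sigma_1+m\sigma_2=\frac{(m+1)a_1-m}{a_2^2}. \tag{4}
$$

It holds, for instance, under Maronna's conditions: $u_{\mathrm{mod}}$ is non-negative, continuous and non-increasing on $[0,\infty)$; $\psi$ is non-decreasing, has a finite supremum larger than $m$, and increases strictly below this supremum; and $s\psi'(s)$ is bounded, with $a_2>0$. For the Gaussian *assumed* model with $\mathbb{E}[Q^2]<\infty$, it is the ordinary central limit theorem. As in [6], only its conclusion is used.

### 2.3. Problem setup

Given a parameterization $\boldsymbol\mu\mapsto\mathcal{R}(\boldsymbol\mu)$ of the structure and a Hermitian weight $\widehat{\mathbf{R}}$, the SESAME estimate $\widehat{\boldsymbol\mu}$ minimizes $\langle\widehat{\mathbf{R}}_m-\mathcal{R}(\boldsymbol\mu),\widehat{\mathbf{R}}_m-\mathcal{R}(\boldsymbol\mu)\rangle_N$, where

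$$
\langle\mathbf{X},\mathbf{Y}\rangle_N=\kappa_1\mathrm{Tr}(\widehat{\mathbf{R}}^{-1}\mathbf{X}\widehat{\mathbf{R}}^{-1}\mathbf{Y})+\kappa_2\mathrm{Tr}(\widehat{\mathbf{R}}^{-1}\mathbf{X})\,\mathrm{Tr}(\widehat{\mathbf{R}}^{-1}\mathbf{Y}). \tag{5}
$$

Our standing assumptions are the following.

- **(A1)** The function $g_{\mathrm{mod}}$ is positive and twice differentiable on $(0,\infty)$, and $\psi$ is non-negative and non-decreasing. The scale $\sigma$ exists and is unique, the constants (2) are finite, $a_2>0$, and the limit theorem of Section 2.2 applies.
- **(A2)** The map $\mathcal{R}$ is a twice differentiable bijection from $\mathbb{R}^P$, or an open subset of it, onto a convex set $\mathscr{S}$ of Hermitian matrices. This set contains $\mathbf{R}_{\mathrm e}$ and $\mathbf{R}_0=\mathcal{R}(\boldsymbol\mu_0)$, and the Jacobian of $\mathcal{R}$ has rank $P$ at $\boldsymbol\mu_0$.
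- **(A3)** $\widehat{\mathbf{R}}\xrightarrow{\mathcal P}\alpha\mathbf{R}_0$ for some $\alpha>0$. One may take $\widehat{\mathbf{R}}=\widehat{\mathbf{R}}_m$.

Let $f(\mathbf{y};\boldsymbol\mu)$ be the *assumed* density with scatter matrix $\mathcal{R}(\boldsymbol\mu)$. With derivatives taken in $\boldsymbol\mu$ at $\boldsymbol\mu_0$, the bound is

$$
\mathbf{MCRB}=\mathbf{A}^{-1}\mathbf{B}\mathbf{A}^{-1},\qquad \mathbf{A}=\mathbb{E}[\nabla^2\log f],\qquad \mathbf{B}=\mathbb{E}[\nabla\log f\,(\nabla\log f)^T].
$$

Let $\mathbf{E}_k=\partial\mathcal{R}/\partial\mu_k$ at $\boldsymbol\mu_0$, let $\mathscr{T}$ be the real span of the $\mathbf{E}_k$, and define

$$
[\mathbf{C}]_{k,\ell}=\mathrm{Tr}(\mathbf{R}_0^{-1}\mathbf{E}_k\mathbf{R}_0^{-1}\mathbf{E}_\ell),\qquad
[\mathbf{D}]_{k,\ell}=\mathrm{Tr}(\mathbf{R}_0^{-1}\mathbf{E}_k)\,\mathrm{Tr}(\mathbf{R}_0^{-1}\mathbf{E}_\ell).
$$

Assumptions (A1)–(A3) spell out the setting of [6]. The conditions on $\psi$ are among the M-estimation conditions invoked there. The membership $\mathbf{R}_0\in\mathscr{S}$ is presupposed by [6, Theorem 1]. Second derivatives and full rank are needed to define $\mathbf{A}$ and $\mathbf{C}^{-1}$. The Appendix checks that (4) gives the same constants as [6], and that $\kappa_1+m\kappa_2$ and $\sigma_1+m\sigma_2$ are positive.

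## 3. Asymptotic Analysis

### 3.1. Adapted coordinates

Replace each $\mathbf{y}_n$ by $\mathbf{R}_0^{-1/2}\mathbf{y}_n$ and each scatter matrix $\mathbf{R}$ by $\mathbf{R}_0^{-1/2}\mathbf{R}\mathbf{R}_0^{-1/2}$. This changes neither $\widehat{\boldsymbol\mu}$ nor $\mathbf{A},\mathbf{B},\mathbf{C},\mathbf{D}$. Hence we may suppose that

$$
\mathbf{R}_0=\mathbf{I},\qquad \mathbf{y}=\sqrt q\,\mathbf{u}.
$$

Since $\mathbb{E}[\psi(q)]=m$, equation (1) gives

$$
\mathbb{E}[\psi(q)\,\mathbf{u}^H\mathbf{X}\mathbf{u}-\mathrm{Tr}\,\mathbf{X}]=0\quad\text{for every Hermitian }\mathbf{X}. \tag{6}
$$

An invertible substitution $\boldsymbol\mu=\mathbf{G}\boldsymbol\mu'$ acts on $\mathbf{A},\mathbf{B},\mathbf{C},\mathbf{D}$ by $\mathbf{M}\mapsto\mathbf{G}^T\mathbf{M}\mathbf{G}$, and on the covariance of an estimate by $\mathbf{M}\mapsto\mathbf{G}^{-1}\mathbf{M}\mathbf{G}^{-T}$. It therefore preserves the identities to be proved, and we may take the $\mathbf{E}_k$ to be any basis of $\mathscr{T}$. The traceless matrices have codimension at most one in $\mathscr{T}$, so we choose an **orthonormal basis in which $\mathbf{E}_2,\ldots,\mathbf{E}_P$ are traceless**. Then

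$$
\mathbf{C}=\mathbf{I}_P,\qquad \mathbf{D}=\mathrm{diag}(\varepsilon_k),\qquad \varepsilon_k=(\mathrm{Tr}\,\mathbf{E}_k)^2. \tag{7}
$$

The orthogonal projection of $\mathbf{I}$ onto $\mathscr{T}$ is $\mathrm{Tr}(\mathbf{E}_1)\mathbf{E}_1$, whose squared norm is $\varepsilon_1$. Thus $0\le\varepsilon_1\le m$. Moreover, $\varepsilon_1=m$ exactly when $\mathbf{I}\in\mathscr{T}$, and in that case $\mathbf{E}_1=\pm\mathbf{I}/\sqrt m$. All proofs below use these coordinates.

### 3.2. Pseudo-parameter

The MCRB is to be evaluated at the *pseudo-true* parameter, which minimizes the Kullback-Leibler divergence between the *true* and *assumed* models. A standard geodesic convexity argument (see, e.g., [17]) identifies this parameter as $\boldsymbol\mu_0$.

**Proposition 1.** Under (A1) and (A2), $\mathbb{E}[\log f(\mathbf{y};\boldsymbol\mu)-\log f(\mathbf{y};\boldsymbol\mu_0)]<0$ for every $\boldsymbol\mu\ne\boldsymbol\mu_0$ such that $\mathcal{R}(\boldsymbol\mu)$ is positive definite.

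*Proof.* Write $\mathcal{R}(\boldsymbol\mu)^{-1}=e^{\mathbf{X}}$ with $\mathbf{X}\neq\mathbf{0}$ Hermitian. The function $t\mapsto\log g_{\mathrm{mod}}(qe^t)$ has derivative $-\psi(qe^t)$, so it is concave. Its tangent at $0$, followed by Jensen's inequality, gives

$$
\log\frac{f(\mathbf{y};\boldsymbol\mu)}{f(\mathbf{y};\boldsymbol\mu_0)}
\le\mathrm{Tr}\,\mathbf{X}-\psi(q)\log(\mathbf{u}^He^{\mathbf{X}}\mathbf{u})
\le\mathrm{Tr}\,\mathbf{X}-\psi(q)\,\mathbf{u}^H\mathbf{X}\mathbf{u}.
$$

The right-hand side has mean zero by (6). The first inequality is strict when $\psi'(q)>0$ and $\mathbf{u}^He^{\mathbf{X}}\mathbf{u}\ne1$. This event has positive probability because $a_2>0$ and $e^{\mathbf{X}}\neq\mathbf{I}$. ■

### 3.3. Consistency and asymptotic distribution

**Theorem 1.** Under (A1)–(A3), the SESAME estimate exists and is unique with probability tending to one. In adapted coordinates,

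$$
\sqrt N(\widehat{\boldsymbol\mu}-\boldsymbol\mu_0)\xrightarrow{d}\big(\mathrm{Tr}(\mathbf{F}_k\mathbf{Z})\big)_{k=1}^P,
\qquad
\mathbf{F}_k=\frac{\kappa_1\mathbf{E}_k+\kappa_2\mathrm{Tr}(\mathbf{E}_k)\mathbf{I}}{\kappa_1+\kappa_2\varepsilon_k}. \tag{8}
$$

In particular, $\widehat{\boldsymbol\mu}$ is consistent for $\boldsymbol\mu_0$, and its limit law is centered and Gaussian.

*Proof.* Rescaling $\widehat{\mathbf{R}}$ does not move the minimizer, so take $\alpha=1$. We first minimize the criterion over all matrices $\mathbf{I}+\sum_k\theta_k\mathbf{E}_k$. The normal equations are

$$
\sum_\ell\langle\mathbf{E}_k,\mathbf{E}_\ell\rangle_N\,\sqrt N\,\widehat\theta_\ell=\big\langle\mathbf{E}_k,\sqrt N(\widehat{\mathbf{R}}_m-\mathbf{I})\big\rangle_N .
$$

By (5) and (7), their matrix converges in probability to $\mathrm{diag}(\kappa_1+\kappa_2\varepsilon_k)$. This limit is positive definite, since $\kappa_1>0$ and $\kappa_1+m\kappa_2>0$. Hence $\widehat{\boldsymbol\theta}$ is the unique minimizer with probability tending to one. By Slutsky's lemma, $\sqrt N\,\widehat{\boldsymbol\theta}$ has the limit in (8).

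It remains to return to $\boldsymbol\mu$. A convex set has positive Lebesgue measure in its affine hull, whereas a $C^1$ image of an open subset of $\mathbb{R}^P$ is null in any dimension above $P$. The affine hull of $\mathscr{S}$ thus has dimension at most $P$. It contains $\mathbf{I}+\mathscr{T}$, so it equals $\mathbf{I}+\mathscr{T}$. Consequently $\mathcal{R}(\boldsymbol\mu)=\mathbf{I}+\sum_k\theta_k(\boldsymbol\mu)\mathbf{E}_k$, where the map $\boldsymbol\theta(\cdot)$ is injective, vanishes at $\boldsymbol\mu_0$ and has Jacobian $\mathbf{I}_P$ there. By the inverse function theorem, $\widehat{\boldsymbol\theta}$ lies in its range with probability tending to one. The preimage of $\widehat{\boldsymbol\theta}$ is then the unique SESAME estimate, and $\widehat{\boldsymbol\mu}-\boldsymbol\mu_0=\widehat{\boldsymbol\theta}+o(\|\widehat{\boldsymbol\theta}\|)$. ■

### 3.4. Efficiency under mismatch

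Equations (9) and (10) below are the conclusion of [6, Theorem 3].

**Theorem 2.** Assume (A1)–(A3) and one of the following conditions:

$$
\text{(i) }\ \mathbf{R}_0\in\mathscr{T},\qquad\text{(ii) }\ \mathbf{D}=\mathbf{0},\qquad\text{(iii) }\ a_1=a_2=\kappa_1=1.
$$

Then

$$
\sqrt N(\widehat{\boldsymbol\mu}-\boldsymbol\mu_0)\xrightarrow{d}\mathcal{N}(\mathbf{0},\mathbf{MCRB}), \tag{9}
$$

$$
\mathbf{MCRB}=\sigma_1\mathbf{C}^{-1}+\sigma_2\mathbf{C}^{-1}\mathbf{D}\mathbf{C}^{-1}
=\Big(\sigma_1^{-1}\mathbf{C}-\frac{\sigma_2}{\sigma_1(\sigma_1+m\sigma_2)}\mathbf{D}\Big)^{-1}. \tag{10}
$$

Condition (i) holds automatically if $\sigma\ne1$ or if $\mathscr{S}$ is a cone.

*Proof.* We first compute the bound, without using (i)–(iii). Put $\mathbf{X}=\mathbf{I}-\mathcal{R}(\boldsymbol\mu)^{-1}$ and $x=\mathbf{u}^H\mathbf{X}\mathbf{u}$. Up to a term independent of $\boldsymbol\mu$, $\log f(\mathbf{y};\boldsymbol\mu)$ equals

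$$
\log|\mathbf{I}-\mathbf{X}|+\log\frac{g_{\mathrm{mod}}(q-qx)}{g_{\mathrm{mod}}(q)}
=\big[\psi(q)x-\mathrm{Tr}\,\mathbf{X}\big]-\tfrac12\big[\mathrm{Tr}(\mathbf{X}^2)+(q\psi'(q)-\psi(q))x^2\big]+o(\|\mathbf{X}\|^2).
$$

For $\boldsymbol\mu=\boldsymbol\mu_0+t\mathbf{v}$, we have $\mathbf{X}=t\mathbf{V}+t^2\mathbf{W}+o(t^2)$, with $\mathbf{V}=\sum_kv_k\mathbf{E}_k$ and $\mathbf{W}$ deterministic. To second order, $\mathbf{W}$ enters only the first bracket, so by (6) it does not contribute to $\mathbf{A}$. Thus $\mathbf{v}^T\mathbf{B}\mathbf{v}$ is the mean square of the first bracket and $-\mathbf{v}^T\mathbf{A}\mathbf{v}$ is the mean of the second, both evaluated at $\mathbf{X}=\mathbf{V}$. By (1) and (2),

$$
\mathbf{B}=a_1(\mathbf{C}+\mathbf{D})-\mathbf{D},\qquad -\mathbf{A}=\mathbf{C}+\frac{a_2-1}{m+1}(\mathbf{C}+\mathbf{D}).
$$

These matrices, known from [5], are diagonal by (7). The diagonal entries of $-\mathbf{A}$ lie between $1$ and $a_2$, so they are positive. Therefore

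$$
\mathbf{MCRB}=\mathrm{diag}\big(b(\varepsilon_k)\big),\qquad
b(\varepsilon)=\frac{a_1+(a_1-1)\varepsilon}{\Big(1+(a_2-1)\dfrac{1+\varepsilon}{1+m}\Big)^2}. \tag{11}
$$

Comparison with (4) gives the two scalar identities

$$
b(0)=\sigma_1,\qquad b(m)=\sigma_1+m\sigma_2. \tag{12}
$$

Under (i) or (ii), each $\mathbf{E}_k$ is either traceless or equal to $\pm\mathbf{I}/\sqrt m$. Hence $\varepsilon_k\in\{0,m\}$ and $\mathbf{F}_k=\mathbf{E}_k$. By (3), the limit (8) has covariance $\mathrm{diag}(\sigma_1+\sigma_2\varepsilon_k)$. This matrix is the MCRB by (12), and it is the first closed form by (7). The matrix inverted in (10) is diagonal, with entry $1/\sigma_1$ where $\varepsilon_k=0$ and $1/(\sigma_1+m\sigma_2)$ where $\varepsilon_k=m$. This gives the second closed form.

Under (iii), we have $\kappa_2=\sigma_2=0$, $\sigma_1=1$ and $b\equiv1$. The limiting covariance and the three matrices in (10) then all equal $\mathbf{I}_P$.

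Finally, if $\sigma\neq1$ or $\mathscr{S}$ is a cone, then $\mathscr{S}$ contains $c\mathbf{I}$ for some $c\ne1$ (in the first case, $\mathbf{R}_{\mathrm e}=\sigma\mathbf{I}$). Since $\mathscr{S}\subset\mathbf{I}+\mathscr{T}$, condition (i) follows. ■

Since $\mathcal{R}(\widehat{\boldsymbol\mu})\xrightarrow{\mathcal P}\mathbf{R}_0$, an added positive semi-definiteness constraint is inactive with probability tending to one. For the same reason, $\mathcal{R}(\widehat{\boldsymbol\mu})$ is an admissible weight in (A3). Theorems 1 and 2 therefore also cover the recursive version of SESAME in [6], for any fixed number of iterations.

## 4. Special Cases

Theorem 2 leaves aside only certain non-conic structures with $\sigma=1$. To treat them, we compute the covariance $\boldsymbol\Gamma$ of (8) in general. For $k\ge2$, the matrix $\mathbf{F}_k=\mathbf{E}_k$ is traceless and orthogonal to $\mathbf{F}_1$. Hence (3) gives

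$$
\boldsymbol\Gamma=\mathrm{diag}\big(\gamma(\varepsilon_k)\big),\qquad \gamma(\varepsilon)=\frac{\beta_1+\beta_2\varepsilon}{(\kappa_1+\kappa_2\varepsilon)^2}, \tag{13}
$$

where $\beta_1=\sigma_1\kappa_1^2$ and $\beta_2=\sigma_1\kappa_2(2\kappa_1+m\kappa_2)+\sigma_2(\kappa_1+m\kappa_2)^2$. This is the covariance of [6, Theorem 2] in adapted coordinates. The functions $\gamma$ and $b$ agree at $0$ and at $m$, and (9) holds if and only if $\gamma(\varepsilon_1)=b(\varepsilon_1)$.

### 4.1. Case 1: Gaussian assumed model and matched model

**Corollary 1.** Assume (A1)–(A3). If $g_{\mathrm{mod}}(s)=e^{-s}$ or $g_{\mathrm{mod}}=g$, then (9) holds without any of the conditions (i)–(iii).

*Proof.* In the Gaussian case, $a_2=\kappa_1=1$. In the matched case, $\sigma=1$, and integration by parts gives $\mathbb{E}[Q\psi'(Q)]=\mathbb{E}[\psi^2(Q)]-m^2$. In both cases $a_2-1=(m+1)\kappa_2$, so $\gamma$ and $b$ have the same denominator. Their numerators are affine in $\varepsilon$ and agree at $0$ and $m$. Hence $\gamma\equiv b$. ■

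### 4.2. Case 2: failure outside the three conditions

**Proposition 2.** Assume (A1)–(A3). If (9) and (10) both hold, then one of the conditions (i)–(iii) holds.

*Proof.* Suppose that (i) and (ii) fail, so that $\varepsilon=\varepsilon_1$ lies strictly between $0$ and $m$. Equating the $(1,1)$ entries of the two closed forms in (10) gives

$$
(\sigma_1+\sigma_2\varepsilon)\big(\sigma_1+\sigma_2(m-\varepsilon)\big)=\sigma_1(\sigma_1+m\sigma_2),
$$

that is, $\sigma_2^2\,\varepsilon(m-\varepsilon)=0$. Thus $\sigma_2=0$, and $b$ takes the value $\sigma_1$ at the three points $0,\varepsilon,m$. After clearing the denominator, the equation $b=\sigma_1$ has degree at most two, so it holds identically. Its quadratic coefficient gives $a_2=1$, and its linear coefficient then gives $a_1=1$. Finally, (9) requires

$$
\sigma_1=\gamma(\varepsilon)=\sigma_1\Big(1+\frac{\kappa_2^2\,\varepsilon(m-\varepsilon)}{(\kappa_1+\kappa_2\varepsilon)^2}\Big).
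$$

Hence $\kappa_2=0$, and (iii) holds. ■

The excluded situation does occur. Take $m=2$, $\mathcal{R}(\mu)=\mathrm{diag}(e^\mu,1)$ and the matched Student model $g_{\mathrm{mod}}(s)=g(s)=(1+s/d)^{-(d+2)}$ with $d>0$. Then (A1)–(A3) hold with $\widehat{\mathbf{R}}=\widehat{\mathbf{R}}_m$ and $\sigma=1$, while $\varepsilon_1=1$ and $\kappa_1=(d+2)/(d+3)\ne1$. Corollary 1 gives (9), so Proposition 2 shows that (10) is false. The step of [6] that fails here is the inference from $\mathrm{rank}(\mathbf{D})=1$ to $\mathbf{R}_0\in\mathscr{T}$.

## 5. Conclusion

In a basis that separates scale from shape, the efficiency theorem for SESAME reduces to the two scalar identities (12). Under (A1)–(A3), the theorem holds with both of its closed forms exactly when one of the conditions (i)–(iii) is met. This includes every conic structure, such as the Toeplitz, persymmetric and banded ones, and every case with $\sigma\ne1$.

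## 6. Appendix: the scalar constants

*Agreement with [6].* Solving (4) for $\sigma_2$, with the factorization $(m+1)^2a_2^2-(a_2+m)^2=m(a_2-1)(m+(m+2)a_2)$, gives

$$
\sigma_2=\frac1{a_2^2}\Big[a_1-1-a_1(a_2-1)\frac{m+(m+2)a_2}{(a_2+m)^2}\Big],
$$

which is [6, Eq. (8)].

*Positivity.* Integration by parts gives $\mathbb{E}[\psi(Q_{\mathrm{mod}})]=m$. The boundary terms $s^mg_{\mathrm{mod}}(s)$ vanish along suitable sequences tending to $0$ and $\infty$, because $s^{m-1}g_{\mathrm{mod}}(s)$ is integrable. From (2) and (4), we then obtain

$$
\kappa_1+m\kappa_2=\frac{\mathrm{Var}[\psi(Q_{\mathrm{mod}})]}{m},\qquad
\sigma_1+m\sigma_2=\frac{\mathrm{Var}[\psi(q)]}{m\,a_2^2}.
$$

The first variance is positive, since $\psi\equiv m$ would give $g_{\mathrm{mod}}(s)\propto s^{-m}$, which does not define a density. The second is positive because $q$ has no atoms and falls with positive probability in the set $\{\psi'>0\}$, on which $\psi$ is injective.
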